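# Asymptotically Sharp Risk Bounds for Stratified Constraint Sampling without Separability

Claude

*Autonomous unpublished manuscript*

We study convex programs that control risk by enforcing constraints sampled independently from finitely many strata, such as the possible times of a disruption. Rengarajan, Dimitrov and Morton bound the expected probability of violation when each stratum constrains its own block of variables. We let the strata constrain arbitrary overlapping subspaces, and we bound the entire distribution of the risk. Assume that the constraint sets are closed and the sampled programs are solvable. Under Poisson sample sizes, the risk is stochastically dominated by a sum of independent exponential variables whose weights come from a greedy rule. For every arrangement of subspaces, this is the minimax tail over all decision rules, up to a term exponentially small in the smallest mean sample size. Similar upper bounds hold for fixed sample sizes no smaller than the subspace dimensions. We obtain the optimal allocation and, as the risk tolerance tends to zero, the exact leading constant of the smallest fixed sampling budget, both in expectation and at any confidence level. Above an explicit budget, adaptive sampling can reduce the worst-case expected risk by a factor of at most eight.

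*Key words:* programming, stochastic: probabilistic constraints; simulation: stratified sampling; scenario approach; polymatroids

---

## 1. Introduction

A planner who trades cost against the probability of a bad event usually faces a nonconvex problem. Constraint sampling replaces it with a convex one: draw scenarios, and find the cheapest decision that withstands all of them. The planner must then decide how many scenarios to draw, and of which kinds.

Rengarajan et al. (2013) address this question for a multiperiod system disrupted at a random time. They stratify the sample by that time and bound the expected probability of violation. Their bound assumes that a disruption in period $t$ involves only the decision of period $t$. The following example shows how that assumption can fail.

> **Example 1.** A firm adds a batch $x_t$ to an emergency reserve in each period. A disruption in period $t$ creates a random demand and destroys a random fraction of each batch stored so far. The bad event is that the surviving stock falls short of demand. This event depends on all of $x_1,\dots,x_t$, so the constraints of different periods share variables.

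One can charge each stratum for every variable it involves, but then shared variables are counted many times. We show that each direction in the decision space need be charged only once, to the most thinly sampled strata that involve it. This accounting governs the whole distribution of the risk.

### 1.1. Related Work

For one independent and identically distributed (i.i.d.) sample, Calafiore and Campi (2005) bound the expected probability of violation. Campi and Garatti (2008) obtain the sharp beta bound on its distribution; see also Calafiore (2010). Schildbach et al. (2013) treat several separately sampled constraints and give each a beta bound in terms of its *support rank*, the dimension of the subspace it constrains. Frick et al. (2019) show that support rank is submodular and use this to choose a partition of the constraints. They combine the parts by a union bound.

Falsone et al. (2020) exploit the fact that agents with private samples share a limited total number of support constraints. Garatti et al. (2026) certify the risks of several criteria collectively. Their results cover general consistent decision rules under a nondegeneracy assumption, and include both a posteriori and a priori certificates. Calafiore (2026) derives exact moment formulas from the distribution of support counts, including mixed moments for several risks. These yield independent beta laws when the counts are constant. To our knowledge, none of this work identifies the worst-case law of a weighted risk for a given arrangement of subspaces, or the corresponding smallest budget.

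We borrow several tools. Counting candidate support sets, and perturbing a program to remove degeneracy, follow Campi and Garatti (2008). Our moment identity (8) is of the kind used in the two 2026 papers. The greedy rule is due to Gale (1968) and Edmonds (1970), and the partition in Section 3.2 is that of Fujishige (1980). We also use a classical decomposition of the exponential law; see Gaver and Lewis (1980). Our adaptive lower bound adapts the rare-point construction of Ehrenfeucht et al. (1989). The main new step combines the greedy rule with the exponential decomposition to turn the counting identity into a stochastic ordering.

### 1.2. Main Contributions

All results concern the convex model of Section 2.

1. We remove separability from the main theorem of Rengarajan et al. (2013). Our bound on the expected risk reduces exactly to theirs in their setting.

2. We bound the distribution of the risk by an explicit sum of independent exponentials. The sample sizes may be Poisson, or fixed and at least the subspace dimensions. No nondegeneracy assumption is needed.

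3. We show that under Poisson sampling no decision rule has a better worst-case tail, apart from an exponentially small term. This holds for every arrangement of subspaces.

4. We compute a constant $C$ such that the smallest fixed budget guaranteeing expected risk $\epsilon$ is $(C+o(1))/\epsilon$ as $\epsilon\to0$. We also identify the exact constant for confidence $1-\beta$. It is at most $(\sqrt C+\sqrt{\ln(1/\beta)})^2$.

5. For budgets $M$ above an explicit threshold, we show that every adaptive procedure has worst-case expected risk at least $C/(8M)$. A nonadaptive one achieves $C/(M+1)$.

Section 2 gives the model and Section 3 the upper bounds. Section 4 contains the lower bounds. Section 5 treats history dependence and multiple disruptions, and Section 6 concludes. All proofs are in the supplement.

## 2. A Model with Overlapping Strata

### 2.1. Formulation and Assumptions

Let $[T]=\{1,\dots,T\}$ index the strata. Stratum $t$ occurs with probability $p_t>0$, where $\sum_tp_t=1$, and produces a random magnitude $\tilde\delta_t$. Let $K_t(\delta)\subseteq\mathbb R^n$ be the set of decisions that avoid the bad event under magnitude $\delta$. The two criteria are the cost $h(x)$, for $x\in X\subseteq\mathbb R^n$, and the risk

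$$
V(x)=\sum_{t=1}^Tp_tV_t(x),\qquad V_t(x)=\mathbb P\big(x\notin K_t(\tilde\delta_t)\big).
$$

Fix nonzero linear subspaces $L_1,\dots,L_T$ of $\mathbb R^n$.

**Assumption 1.** The set $X$ is closed and convex, and $h:X\to\mathbb R$ is convex and lower semicontinuous. Each $K_t(\delta)$ is nonempty, closed, convex and measurable in $\delta$, and satisfies $K_t(\delta)+L_t^\perp=K_t(\delta)$.

Thus stratum $t$ involves $x$ only through its projection on $L_t$. The choice $L_t=\mathbb R^n$ is always allowed. For $S\subseteq[T]$, define

$$
L(S)=\sum_{t\in S}L_t,\qquad r(S)=\dim L(S),\qquad n_t=\dim L_t,\qquad s_t=\dim\big(L_t\cap L([T]\setminus\{t\})\big).
$$

The number $s_t$ counts the dimensions that stratum $t$ shares with the others. We write $\bar r=r([T])$, and $k(S)=\sum_{t\in S}k_t$ for a vector $k$. Ratios of vectors are componentwise, and $\Delta$ is the set of strictly positive probability vectors on $[T]$.

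### 2.2. The Sampled Program

Given $\mathbf N=(N_1,\dots,N_T)$, draw $N_t$ observations of $\tilde\delta_t$ for each $t$, all independently, and form

$$
\mathcal{RP}^{\mathbf N}:\qquad\min_{x\in X}\ h(x)\quad\text{s.t.}\quad x\in K_t(\tilde\delta_t^j),\quad t\in[T],\ j=1,\dots,N_t.
$$

**Assumption 2.** For every $\mathbf N\in\mathbb Z_+^T$, the program $\mathcal{RP}^{\mathbf N}$ has an optimal solution with probability one.

Let $\tilde x$ be the optimal solution of least two-norm. When $\mathbf N$ is random, it is drawn independently of the observations. An *instance* is a choice of $X$, $h$, the maps $K_t$ and the distributions of the $\tilde\delta_t$ satisfying Assumptions 1 and 2. The vector $p$ and the subspaces are held fixed.

The result we improve is Theorem 2 of Rengarajan et al. (2013).

**Theorem 1.** (Rengarajan, Dimitrov and Morton) *Let $x=(x_1,\dots,x_T)$, and let $L_t$ be the coordinate subspace of $x_t$. Suppose the cost and the deterministic coupling constraints are sums of convex functions of the blocks. Then*

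$$
\mathbb E\,V(\tilde x)\le\sum_{t=1}^T\frac{p_tn_t}{N_t+1}.
$$

## 3. Stratified Sampling

### 3.1. A Bound on the Distribution of Risk

Given positive weights $w=(w_1,\dots,w_T)$, list the strata in nonincreasing order of weight. Let $d_t$ be the number of dimensions that $L_t$ adds to the sum of the subspaces listed before it. We call $d=(d_1,\dots,d_T)$ the *greedy vector* of this order. Let $\omega_1\ge\dots\ge\omega_{\bar r}$ be the list in which $w_t$ appears $d_t$ times. Define

$$
R(w)=\sum_{t=1}^Tw_td_t=\sum_{j=1}^{\bar r}\omega_j,\qquad G(w)=\sum_{j=1}^{\bar r}\omega_jE_j,
$$

where the $E_j$ are independent exponential variables of mean one. Thus $\mathbb E\,G(w)=R(w)$. By construction,

$$
\#\{j:\omega_j\ge c\}=r(\{t:w_t\ge c\})\qquad(c>0). \tag{1}
$$

Hence $\omega_j=\max\{\min_{t\in S}w_t:r(S)\ge j\}$. In particular, $\omega_j$ does not depend on how ties are broken. It is continuous, nondecreasing and positively homogeneous in $w$.

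We write $Y\le_{\rm st}Z$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Z)$ for every bounded, continuous, componentwise nondecreasing $\varphi$. For scalars, this means $\mathbb P(Y>\epsilon)\le\mathbb P(Z>\epsilon)$ for all $\epsilon$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(i) If $\mathbf N$ is fixed and $N_t\ge s_t$ for all $t$, then*

$$
\mathbb E\,V(\tilde x)\le R(w),\qquad w_t=\frac{p_t}{N_t+1-s_t}.
$$

*(ii) If $\mathbf N$ is fixed and $N_t\ge n_t$ for all $t$, then*

$$
V(\tilde x)\le_{\rm st}G(w),\qquad w_t=\frac{p_t}{N_t+1-n_t}.
$$

*Moreover, $(V_t(\tilde x))_{t\in[T]}\le_{\rm st}(B_t)_{t\in[T]}$, where the $B_t\sim\mathrm{Beta}(n_t,N_t+1-n_t)$ are independent.*

*(iii) If the $N_t$ are independent Poisson variables with means $\lambda_t>0$, then*

$$
V(\tilde x)\le_{\rm st}G(p/\lambda).
$$

*(iv) If $\mathbf N$ is multinomial with $M$ trials and probabilities $\alpha\in\Delta$, then $\mathbb E\,V(\tilde x)\le R(p/\alpha)/(M+1)$.*

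In the setting of Theorem 1, $s_t=0$ and $d_t=n_t$. Part (i) is then exactly that theorem, and its proof uses closedness only for the existence of $\tilde x$. When $N_t\ge n_t$, part (ii) strengthens Theorem 1 to $V(\tilde x)\le_{\rm st}\sum_tp_tB_t$, however the cost and the deterministic constraints couple the periods.

With overlap, some correction such as $s_t$ is necessary. Take $T\ge2$ equally likely strata with $N$ observations each, and minimize $x\in[0,1]$ subject to $x\ge\tilde\delta_t$, with uniform magnitudes. The expected risk is $1/(NT+1)$. Part (i) gives $1/(NT)$, whereas omitting $s_t$ would give the false bound $1/(NT+T)$.

### 3.2. Optimal Allocation

We now choose the proportions $\alpha\in\Delta$ to minimize $R(p/\alpha)$. Set $S_0=\emptyset$. While $S_{j-1}\ne[T]$, let $S_j$ be a set of largest cardinality attaining

$$
\gamma_j=\min_{S\supsetneq S_{j-1}}\frac{r(S)-r(S_{j-1})}{p(S)-p(S_{j-1})}. \tag{2}
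$$

Put $A_j=S_j\setminus S_{j-1}$ and $D_j=r(S_j)-r(S_{j-1})$, so that $\gamma_j=D_j/p(A_j)$. Define

$$
C=\Big(\sum_j\sqrt{p(A_j)D_j}\Big)^2,\qquad\alpha_t^*=p_t\sqrt{\gamma_j/C}\quad(t\in A_j).
$$

This allocation is proportional within each group $A_j$ and follows a square-root rule across groups.

**Theorem 3.** *We have $\min_{\alpha\in\Delta}R(p/\alpha)=R(p/\alpha^*)=C$. For every partition $\mathcal G$ of $[T]$,*

$$
C\le\Big(\sum_{S\in\mathcal G}\sqrt{p(S)\,r(S)}\Big)^2. \tag{3}
$$

For $\beta\in(0,1)$, let $C_\beta$ be the minimum over $\alpha\in\Delta$ of the $(1-\beta)$-quantile of $G(p/\alpha)$.

**Corollary 4.** *Let $\epsilon>0$ and $\beta\in(0,1)$.*

*(i) A fixed allocation of at most $C/\epsilon+\sum_ts_t$ observations gives $\mathbb E\,V(\tilde x)\le\epsilon$ on every instance.*

*(ii) A fixed allocation of at most $C_\beta/\epsilon+\sum_tn_t$ observations gives $\mathbb P(V(\tilde x)>\epsilon)\le\beta$ on every instance.*

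*(iii) We have $\ln(1/\beta)\le C_\beta\le\big(\sqrt C+\sqrt{\ln(1/\beta)}\big)^2$. If $\beta\le1/e$, then also $C_\beta\ge C$.*

The upper bound in (iii) comes from proportions $\alpha\propto\sqrt C\,\alpha^*+\sqrt{\ln(1/\beta)}\,p$. High confidence is thus obtained by mixing the optimal stratification with proportional sampling.

### 3.3. Improvement over Earlier Bounds

Suppose we merge strata according to a partition $\mathcal G$, apply the support-rank bound of Schildbach et al. (2013) to each part, and optimize the allocation. The leading constant of the resulting bound on expected risk is the right-hand side of (3). A single part gives naive sampling, with constant $\bar r$. Singletons give $(\sum_t\sqrt{p_tn_t})^2$.

Our constant is never larger, and it can be smaller than that of every partition. In Example 1 with $T=2$ and $p_1>p_2$,

$$
C=(\sqrt{p_1}+\sqrt{p_2})^2<\min\big\{2,\ (\sqrt{p_1}+\sqrt{2p_2})^2\big\}.
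$$

For confidence statements there is a gain even in the separable model. A union bound certifies levels $\epsilon_t$ with $\sum_tp_t\epsilon_t\le\epsilon$, and each level must satisfy $(1-\epsilon_t)^{N_t}\le\beta$. By the Cauchy–Schwarz inequality, its budget as $\epsilon\to0$ is at least

$$
(1-o(1))\Big(\sum_t\sqrt{p_t}\Big)^2\,\frac{\ln(1/\beta)}{\epsilon}.
$$

For scalar blocks, the constant here is $C\ln(1/\beta)$. Corollary 4 replaces this product by at most $2C+2\ln(1/\beta)$.

## 4. An Adversarial Problem

We next let an adversary choose the instance, and let the planner use any method. A *rule* is a measurable, possibly randomized, map from the sample to a decision $\hat x$. It may use $p$, the subspaces, $X$, $h$ and the maps $K_t$, but not the distributions of the magnitudes. It need not have low cost. For a given sampling design, define the minimax tail

$$
\Psi(\epsilon)=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \mathbb P\big(V(\hat x)>\epsilon\big).
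$$

**Theorem 5.** *Fix $p$, the subspaces and $\epsilon\ge0$.*

*(i) Under independent Poisson sample sizes with means $\lambda_t>0$,*

$$
\mathbb P\big(G(p/\lambda)>\epsilon\big)-\sum_tn_te^{-\lambda_t/n_t}\ \le\ \Psi(\epsilon)\ \le\ \mathbb P\big(G(p/\lambda)>\epsilon\big).
$$

*(ii) If all $s_t=0$ and the sample sizes are fixed with $N_t\ge n_t$, then, with $B_t$ as in Theorem 2,*

$$
\mathbb P\Big(\sum_tp_tB_t>\epsilon\Big)-\sum_tn_te^{-N_t/n_t}\ \le\ \Psi(\epsilon)\ \le\ \mathbb P\Big(\sum_tp_tB_t>\epsilon\Big).
$$

For fixed sample sizes and arbitrary overlap, we obtain the exact leading constants. Let $M^*(\epsilon)$ be the smallest $\sum_tN_t$ for which some fixed allocation and some rule give $\mathbb E\,V(\hat x)\le\epsilon$ on every instance. Define $M^*(\epsilon,\beta)$ in the same way for the requirement $\mathbb P(V(\hat x)>\epsilon)\le\beta$.

**Theorem 6.** *For fixed $p$, subspaces and $\beta\in(0,1)$,*

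$$
\lim_{\epsilon\downarrow0}\epsilon M^*(\epsilon)=C,\qquad\lim_{\epsilon\downarrow0}\epsilon M^*(\epsilon,\beta)=C_\beta.
$$

An *adaptive procedure* has the same prior information as a rule, but chooses the stratum of each observation after seeing the earlier ones.

**Theorem 7.** *Let $M\ge\max_tn_t/(4\alpha_t^*)$. Every adaptive procedure that uses at most $M$ observations satisfies*

$$
\sup_{\text{instances}}\mathbb E\,V(\hat x)\ge\frac{C}{8M}.
$$

By Theorems 2(iv) and 3, the sampled program with multinomial proportions $\alpha^*$ achieves $C/(M+1)$.

## 5. History Dependence and Multiple Disruptions

Let $x=(x_1,\dots,x_H)$ consist of the decisions of $H$ periods, with $m_\ell=\dim(x_\ell)\ge1$. Suppose $L_t$ is the coordinate subspace of a nonempty set of periods $\mathcal T_t$. Let $\pi_\ell=\sum_{t:\,\ell\in\mathcal T_t}p_t$ be the probability that period $\ell$ is involved. We omit periods with $\pi_\ell=0$.

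**Corollary 8.** *In this setting,*

$$
R(w)=\sum_\ell m_\ell\max_{t:\,\ell\in\mathcal T_t}w_t,\qquad C\le\min\Big\{\sum_\ell m_\ell,\ \Big(\sum_\ell\sqrt{\pi_\ell m_\ell}\Big)^2\Big\}.
$$

*If $H=T$, $\mathcal T_t=\{1,\dots,t\}$, and $p_t/m_t$ is nonincreasing in $t$, then $C=(\sum_t\sqrt{p_tm_t})^2$.*

The last constant is the one obtained from Theorem 1 in the separable model. Thus, when $p_t/m_t$ is nonincreasing, dependence on the entire history does not increase the leading constant. For instance, take $p_t\propto t^{-2}$ in Example 1. Naive sampling and the period-by-period support-rank bound both have constants of order $T$, while $C$ has order $\ln^2T$. Merging periods dyadically in (3) also attains this order; Theorem 6 identifies the best constant.

For multiple disruptions, let each stratum be a possible set $\mathcal T_t$ of disrupted periods. The two-disruption bound of Rengarajan et al. (2013, Theorem 8) has the form $\sum_\ell m_\ell\sum_{t:\,\ell\in\mathcal T_t}w_t$. To leading order, we replace its inner sum by a maximum. Under multinomial sampling, $\lceil C/\epsilon\rceil$ observations give expected risk at most $\epsilon$ for any number of disruptions, with no additional charge per stratum.

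## 6. Conclusion

For convex programs with stratified samples, the dimensions $r(S)$ and the probabilities $p_t$ determine the large-sample worst-case law of the risk. They also determine the best allocation. With that allocation, the ordinary sampled program attains the smallest fixed budget to leading order.

We do not determine the exact finite-sample worst case for fixed allocations with overlap, or the exact constant for adaptive sampling. Our results concern risk and sampling effort, and do not bound the distance to the efficient frontier.

---

# Supplement

## Technical Lemmas

Let $\mathcal P=\{k\in\mathbb R_+^T:k(S)\le r(S)\text{ for all }S\subseteq[T]\}$. Given an order of the strata, extend a basis successively through their subspaces. This produces $\bar r$ linearly independent vectors, of which $d_t$ are chosen from $L_t$. Hence every greedy vector lies in $\mathcal P$.

A sampled constraint is a *support constraint* if deleting it changes the least-norm optimal solution.

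**Lemma 9.** *Let $k_t$ be the number of support constraints from stratum $t$. Then $k\in\mathcal P$ with probability one.*

*Proof.* Let $x^*$ be the solution, and $x^j$ the solution after deleting constraint $j$. Call $x\in X$ *better* if $h(x)<h(x^*)$, or if $h(x)=h(x^*)$ and $\|x\|<\|x^*\|$. The better points form a convex set. This set contains $x^j$ for every support constraint $j$, and contains no feasible point.

Fix $S$, and let $\Pi$ be the orthogonal projection on $L(S)$. If the strata in $S$ have more than $r(S)$ support constraints, there is a nontrivial relation $\sum_jc_j\Pi(x^j-x^*)=0$ among them. After a change of sign and scaling, the positive coefficients sum to one and the absolute values of the negative ones sum to at most one. Put

$$
y=\sum_{c_j>0}c_jx^j,\qquad z=x^*+\sum_{c_j<0}|c_j|(x^j-x^*).
$$

By convexity, $y$ is better, and it satisfies all constraints except possibly those with $c_j>0$. The point $z$ satisfies these remaining constraints. Since $\Pi y=\Pi z$, Assumption 1 shows that $y$ satisfies them too. Thus $y$ is feasible and better, a contradiction. $\square$

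**Lemma 10.** *Let $k\in\mathcal P$ and $w>0$. Then $\sum_tw_tk_t\le R(w)$. Suppose further that $k$ is integral, and that a list contains, for each $t$, exactly $k_t$ numbers chosen from $[0,w_t]$. Pad the list with zeros to length $\bar r$ and sort it as $a_1\ge\dots\ge a_{\bar r}$. Then $a_j\le\omega_j$ for all $j$.*

*Proof.* By (1), $k(\{t:w_t\ge c\})\le\#\{j:\omega_j\ge c\}$ for every $c>0$. Integrating over $c$ proves the first claim. The number of $a_j\ge c$ is at most $k(\{t:w_t\ge c\})$, which proves the second. $\square$

**Lemma 11.** *Let $\omega_1,\dots,\omega_{\bar r}$ be positive constants. Let $Y\in[0,\infty)$ and $a_j\in[0,\omega_j]$ be random variables, with arbitrary dependence, such that*

$$
\mathbb E\Big[e^{-\theta Y}\prod_j(1+\theta a_j)\Big]=1\qquad\text{for all }\theta\ge0.
$$

*Then $Y\le_{\rm st}\sum_j\omega_jE_j$.*

*Proof.* Given $(Y,a)$, draw independent variables $Z_j$ as follows. With probability $a_j/\omega_j$ let $Z_j=0$, and otherwise let $Z_j$ be exponential with mean $\omega_j$. Then

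$$
\mathbb E[e^{-\theta Z_j}\mid Y,a]=\frac{a_j}{\omega_j}+\frac{1-a_j/\omega_j}{1+\theta\omega_j}=\frac{1+\theta a_j}{1+\theta\omega_j}.
$$

So $Y+\sum_jZ_j$ has Laplace transform $\prod_j(1+\theta\omega_j)^{-1}$, and therefore has the law of $\sum_j\omega_jE_j$. The claim follows because $Z_j\ge0$. $\square$

## Proof of Theorem 2

*Proof of (i).* Let $k$ be the vector of support counts, and put $\bar k_t=\max\{k_t,n_t-s_t\}$. We claim that $\bar k\in\mathcal P$. Given $S$, let $S'=\{t\in S:\bar k_t=k_t\}$. Lemma 9 gives $\bar k(S')\le r(S')$. Now add the members of $S\setminus S'$ one at a time. Each raises the rank by at least $n_t-s_t=\bar k_t$. Hence $\bar k(S)\le r(S)$.

Fix $t$ and draw one more observation from stratum $t$. Let $k_t^+$ be that stratum's support count in the enlarged program, and let $F$ be the event that $\tilde x$ violates the new constraint. The new constraint is a support constraint exactly on $F$. By exchangeability within the stratum,

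$$
\mathbb Ek_t^+=(N_t+1)\,\mathbb P(F)=(N_t+1)\,\mathbb EV_t(\tilde x).
$$

Outside $F$ the solution is unchanged. A constraint whose deletion previously left $\tilde x$ as the solution still does so, because $\tilde x$ satisfies the new constraint. Thus $k_t^+\le k_t$ outside $F$. On $F$, Lemma 9 gives $k_t^+\le n_t\le\bar k_t+s_t$. Therefore $k_t^+\le\bar k_t+s_t\mathbb I(F)$, and

$$
(N_t+1-s_t)\,\mathbb EV_t(\tilde x)\le\mathbb E\bar k_t.
$$

Multiply by $w_t$, sum over $t$, and apply Lemma 10. $\square$

*Proof of (iv).* Draw $M+1$ i.i.d. observations, each from stratum $t$ with probability $\alpha_t$, and compute $\tilde x$ from the first $M$. Give an observation from stratum $t$ the weight $p_t/\alpha_t$. Then $\mathbb EV(\tilde x)$ is the expectation of the last observation's weight times the indicator that it is a support constraint of the full program. By exchangeability, this equals

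$$
\frac1{M+1}\,\mathbb E\sum_t\frac{p_t}{\alpha_t}k_t,
$$

where $k$ counts the support constraints of the full program. Apply Lemmas 9 and 10. $\square$

*Proof of (ii) and (iii).* We prove the bounds for a perturbed program and then pass to the limit.

**Step 1: Perturbation.** Fix $\tau,\rho>0$. Replace $h$ by $h_\tau=h+\tau\|\cdot\|^2$. Attach to each observation an independent uniform variable $u\in(0,1)$, and replace its constraint by

$$
\operatorname{dist}(x,K_t(\delta))\le\rho u. \tag{4}
$$

The left-hand side is continuous, convex and invariant along $L_t^\perp$. The objective is strictly convex with compact level sets, and the feasible set has grown. The perturbed program is therefore an instance with unique solutions. In Steps 1–4, $v_t$ denotes the probability that its solution violates a new constraint (4) from stratum $t$.

For a subset $I$ of the observations, let $x(I)$ be the solution using only $I$. Call $I$ *tight* if all its constraints hold with equality at $x(I)$; the empty set is tight. Call $I$ a *basis* if it is tight and $x(I)$ satisfies all the other sampled constraints.

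If $j\notin I$, then $u_j$ is independent of $x(I)$ and of the magnitude of observation $j$. Hence, with probability one and for all $I$, no constraint outside $I$ holds with equality at $x(I)$.

Let $I^*$ be the set of constraints that hold with equality at the full solution $x^*$. Deleting the strict inequalities leaves $x^*$ locally optimal, and so globally optimal. Thus $I^*$ is a basis. By the preceding paragraph, $x(I)=x^*$ implies $I^*\subseteq I$. This has two consequences.

- Any basis $I$ has $x(I)=x^*$ and is tight, so $I=I^*$.
- Every member of $I^*$ is a support constraint.

So there is almost surely exactly one basis. By Lemma 9, its vector $\tilde k$ of counts by stratum lies in $\mathcal P$.

**Step 2: Counting bases.** For $k\in\mathbb Z_+^T$, draw $k_t$ observations from each stratum. Let $\mu_k(A)$ be the probability that this sample is tight and that the vector of violation probabilities of its solution lies in $A\subseteq[0,1]^T$. A tight sample is its own basis, so $\mu_k=0$ unless $k\in\mathcal P$.

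In a sample of size $\mathbf N$, a given tight subset is the basis exactly when its solution satisfies the remaining, independent, constraints. Since the basis is unique, for $k\le\mathbf N$ we have

$$
\mathbb P_{\mathbf N}(\tilde k=k,\ v\in dy)=\prod_t\binom{N_t}{k_t}(1-y_t)^{N_t-k_t}\,\mu_k(dy), \tag{5}
$$

with $0^0=1$. The measures $\mu_k$ do not depend on $\mathbf N$.

**Step 3: Poisson sample sizes.** Averaging (5) over independent Poisson sizes gives

$$
\mathbb P_\lambda(\tilde k=k,\ v\in dy)=\prod_t\frac{\lambda_t^{k_t}}{k_t!}e^{-\lambda_ty_t}\,\mu_k(dy). \tag{6}
$$

This measure has total mass one for every $\lambda>0$. Write the total mass at $\lambda+\theta p$ as an expectation under $\mathbb P_\lambda$. We obtain

$$
\mathbb E_\lambda\Big[e^{-\theta\sum_tp_tv_t}\prod_t\Big(1+\theta\frac{p_t}{\lambda_t}\Big)^{\tilde k_t}\Big]=1\qquad(\theta\ge0). \tag{7}
$$

Apply Lemma 10 to the list with $\tilde k_t$ copies of $p_t/\lambda_t$. Lemma 11 then gives $\sum_tp_tv_t\le_{\rm st}G(p/\lambda)$.

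**Step 4: Fixed sample sizes.** Assume $N_t\ge n_t$, so that every $k\in\mathcal P$ satisfies $k\le\mathbf N$. For an integer $0\le l\le n_t$ and real $m\ge0$, define

$$
\phi_{t,l}(m)=\prod_{i=0}^{l-1}\Big(1+\frac m{N_t-i}\Big).
$$

For integer $m$, this equals $\binom{N_t+m}{l}/\binom{N_t}{l}$. Since (5) has total mass one at sample sizes $N_t+m_t$,

$$
\mathbb E_{\mathbf N}\prod_t(1-v_t)^{m_t}\phi_{t,\tilde k_t}(m_t)=1\qquad(m\in\mathbb Z_+^T). \tag{8}
$$

Using new independent unit exponentials, put $Y_t=\sum_{i=\tilde k_t}^{n_t-1}E_{t,i}/(N_t-i)$. Given the sample, the $Y_t$ are independent, with Laplace transforms $\phi_{t,\tilde k_t}/\phi_{t,n_t}$. The beta integral gives $\mathbb E(1-B_t)^m=1/\phi_{t,n_t}(m)$ for all real $m\ge0$. Dividing (8) by $\prod_t\phi_{t,n_t}(m_t)$ therefore gives

$$
\mathbb E\prod_t\big((1-v_t)e^{-Y_t}\big)^{m_t}=\mathbb E\prod_t(1-B_t)^{m_t}. \tag{9}
$$

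Integer mixed moments determine a law on $[0,1]^T$. Hence $((1-v_t)e^{-Y_t})_t$ has the law of $(1-B_t)_t$. Since $Y_t\ge0$, we conclude that $v\le_{\rm st}(B_t)_t$ and that all $v_t<1$ almost surely.

The equality of laws also extends (9), and thus (8), to all real $m\ge0$. Take $m=\theta p$ and put $Y=-\sum_tp_t\ln(1-v_t)$. Then

$$
\mathbb E_{\mathbf N}\Big[e^{-\theta Y}\prod_t\prod_{i=0}^{\tilde k_t-1}\Big(1+\theta\frac{p_t}{N_t-i}\Big)\Big]=1\qquad(\theta\ge0).
$$

Each number $p_t/(N_t-i)$ here is at most $w_t=p_t/(N_t+1-n_t)$. Lemmas 10 and 11 give $Y\le_{\rm st}G(w)$. As $\sum_tp_tv_t\le Y$, part (ii) holds for the perturbed program.

**Step 5: Removing the perturbation.** Fix a sample and its uniform variables. Let $x^{\tau,\rho}$ be the perturbed solution, and let $x^\tau$ minimize $h_\tau$ over the original feasible set.

The points $x^{\tau,\rho}$ lie in the compact set $\{x\in X:h_\tau(x)\le h_\tau(x^\tau)\}$. As $\rho\downarrow0$, each cluster point satisfies the original constraints, and so equals $x^\tau$. Thus $x^{\tau,\rho}\to x^\tau$.

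Next, $h_\tau(x^\tau)\le h_\tau(\tilde x)$ and $h(x^\tau)\ge h(\tilde x)$ imply

$$
\|x^\tau\|\le\|\tilde x\|,\qquad h(x^\tau)\le h(\tilde x)+\tau\|\tilde x\|^2.
$$

As $\tau\downarrow0$, each cluster point is optimal and has norm at most $\|\tilde x\|$. Thus $x^\tau\to\tilde x$.

A point outside the closed set $K_t(\delta)$ has positive distance from it. Applying Fatou's lemma to a new observation gives, along any sequences tending to zero,

$$
V_t(x^\tau)\le\liminf_{\rho\downarrow0}v_t^{\tau,\rho},\qquad V_t(\tilde x)\le\liminf_{\tau\downarrow0}V_t(x^\tau).
$$

For a bounded, continuous, nondecreasing $\varphi$, two further applications of Fatou's lemma give

$$
\mathbb E\varphi\big((V_t(\tilde x))_t\big)\le\liminf_{\tau\downarrow0}\liminf_{\rho\downarrow0}\mathbb E\varphi(v^{\tau,\rho}).
$$

The dominating laws in Steps 3 and 4 do not depend on $\tau$ or $\rho$. They therefore apply to $\tilde x$. $\square$

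## Proof of Theorem 3

*Proof.* We have $\gamma_1>0$ because the subspaces are nonzero. Also $\gamma_{j+1}>\gamma_j$, since otherwise $S_{j+1}$ would be a larger minimizer in (2). The weights $p_t/\alpha_t^*=\sqrt{C/\gamma_j}$ therefore decrease with $j$. The vector $\alpha^*$ sums to one, and

$$
R(p/\alpha^*)=\sum_jD_j\sqrt{C/\gamma_j}=C.
$$

Define $k_t^*=\gamma_jp_t$ for $t\in A_j$. For any $S$, the definition (2) and submodularity of dimension give

$$
k^*(S\cap A_j)\le r\big((S\cap A_j)\cup S_{j-1}\big)-r(S_{j-1})\le r(S\cap S_j)-r(S\cap S_{j-1}). \tag{10}
$$

Summing over $j$ shows that $k^*\in\mathcal P$. For any $\alpha\in\Delta$, Lemma 10 and the Cauchy–Schwarz inequality give

$$
R(p/\alpha)\ge\sum_t\frac{p_tk_t^*}{\alpha_t}\ge\Big(\sum_t\sqrt{p_tk_t^*}\Big)^2=C.
$$

Finally, $\sum_{t\in S}\sqrt{p_tk_t^*}\le\sqrt{p(S)k^*(S)}\le\sqrt{p(S)r(S)}$. Summing over $S\in\mathcal G$ proves (3). $\square$

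## Proof of Corollary 4

*Proof.* For (i), take $N_t=\lceil C\alpha_t^*/\epsilon\rceil+s_t-1$ in Theorem 2(i), and use monotonicity and homogeneity of $R$.

The quantile defining $C_\beta$ is continuous on $\Delta$. Since $G(p/\alpha)\ge\omega_1E_1$, it is at least $\ln(1/\beta)\max_t(p_t/\alpha_t)$. It therefore tends to infinity at the boundary, so a minimizer $\alpha$ exists. The same inequality gives $C_\beta\ge\ln(1/\beta)$. For (ii), take $N_t=\lceil C_\beta\alpha_t/\epsilon\rceil+n_t-1$ in Theorem 2(ii).

For the upper bound in (iii), put

$$
b=\ln(1/\beta),\quad\sigma=\sqrt C+\sqrt b,\quad\theta=\sigma\sqrt b,\quad\nu=\sigma\sqrt C\,\alpha^*+\theta p.
$$

Then $\sum_t\nu_t=\sigma^2$. Let $w=p/\nu$, with greedy vector $d$, and note that $\theta w_t<1$. Using $-\ln(1-z)\le z/(1-z)$, Lemma 10 and Theorem 3,

$$
\ln\mathbb Ee^{\theta G(w)}\le\sum_t\frac{d_t\theta w_t}{1-\theta w_t}=\sqrt{b/C}\,\sum_t\frac{d_tp_t}{\alpha_t^*}\le\sqrt{bC}.
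$$

Markov's inequality gives $\mathbb P(G(w)>1)\le e^{\sqrt{bC}-\theta}=\beta$. By homogeneity, $C_\beta\le\sigma^2$.

A real random variable with a log-concave density is at least its mean with probability at least $1/e$ (Lovász and Vempala 2007, Lemma 5.4). A sum of independent exponentials has such a density. For $\beta\le1/e$, every quantile in the definition of $C_\beta$ is therefore at least $R(p/\alpha)\ge C$. $\square$

## Proof of Theorem 5

*Proof.* The upper bounds follow from Theorem 2. For the lower bounds, we give a construction that applies to any nonadaptive sample sizes and any order of the strata.

Let $d$ be the greedy vector of that order. Choose linearly independent vectors $a_e\in L_t$, indexed by labels $e=(t,i)$ with $1\le i\le d_t$. Let $X=\mathbb R^n$ and $h(x)=\|x\|^2$. An observation consists of a label $e$ and a closed interval $W$, and imposes $a_e^\top x\in W$. Strata with $d_t=0$ impose no constraint.

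Fix integers $J,Q\ge2$. For each label, independently draw a chain of closed intervals

$$
[0,1]=W_{e,0}\supset W_{e,1}\supset\dots\supset W_{e,J}.
$$

Here $W_{e,j+1}$ is chosen uniformly from $Q$ prescribed disjoint subintervals of $W_{e,j}$ of positive length. Given the chains, an observation from stratum $t$ is generated by drawing $i$ uniformly from $\{1,\dots,d_t\}$ and $u$ uniformly from $(0,1)$. It reports $e=(t,i)$ and $W_{e,\lceil Ju\rceil}$. The intervals are nested and the $a_e$ are independent, so all possible constraints can be met simultaneously. Each choice of chains thus defines an instance, and these instances differ only in their distributions.

Let $u_e$ be the largest $u$ drawn with label $e$, or zero if there is none, and put $j_e=\lceil Ju_e\rceil$. Condition on all the labels and $u$ values, on each chain up to level $j_e$, and on the rule's randomization. This fixes $\hat x$. If $j_e<J$, then $a_e^\top\hat x\in W_{e,j_e+1}$ has conditional probability at most $1/Q$. When this event fails, $\hat x$ violates all levels above $j_e$. These levels form a fraction $(J-j_e)/J\ge1-u_e-1/J$ of the total. So, with probability at least $1-\bar r/Q$,

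$$
V(\hat x)\ge V^\circ-\frac1J,\qquad\text{where}\quad V^\circ=\sum_tp_t\sum_{i=1}^{d_t}g_{t,i},\quad g_{t,i}=\frac{1-u_{t,i}}{d_t}.
$$

The variable $V^\circ$ lies in $[0,1]$, and its law does not depend on $J$ or $Q$. A supremum over instances is at least the average over chains. Letting $J,Q\to\infty$, we find that every rule satisfies

$$
\sup\mathbb P(V(\hat x)>\epsilon)\ge\mathbb P(V^\circ>\epsilon),\qquad\sup\mathbb EV(\hat x)\ge\mathbb EV^\circ. \tag{11}
$$

For fixed or independent Poisson sizes, the vectors $(g_{t,i})_i$ are independent across strata. If $0\le z_i<1/d_t$, the event that $g_{t,i}>z_i$ for all $i$ says that the observations miss a set of probability $\sum_iz_i$. Hence

$$
\mathbb P(g_{t,i}>z_i\text{ for all }i)=
\begin{cases}
e^{-\lambda_t\sum_iz_i}&\text{for Poisson sizes},\\[2pt]
(1-\sum_iz_i)^{N_t}&\text{for fixed sizes}.
\end{cases} \tag{12}
$$

For (i), order the strata by $p/\lambda$. By (12), we may represent $g_{t,i}$ as $\min\{E_{t,i}/\lambda_t,1/d_t\}$ with independent unit exponentials. Then $V^\circ=G(p/\lambda)$ unless a truncation occurs, which has probability at most $\sum_tn_te^{-\lambda_t/n_t}$. Apply (11).

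For (ii), we have $d_t=n_t$. The first $n_t$ spacings of $N_t$ uniform points in $[0,1]$ have joint survival function $(1-\sum_iz_i)_+^{N_t}$, and their sum has the law of $B_t$. By (12), we may represent the $g_{t,i}$ as these spacings truncated at $1/n_t$. Each truncation has probability $(1-1/n_t)^{N_t}\le e^{-N_t/n_t}$. Apply (11) again. $\square$

## Proof of Theorem 6

*Proof.* Corollary 4 bounds the upper limits by $C$ and $C_\beta$. For either requirement, take optimal allocations along a sequence $\epsilon\downarrow0$ that attains the lower limit. The vectors $\epsilon\mathbf N$ are bounded, so we may assume that they converge to some $\nu\ge0$.

Suppose $\nu_t=0$. Use the preceding construction with stratum $t$ first in the order, so that $d_t\ge1$. By (12), $\mathbb P(g_{t,1}>\epsilon z)\to1$ for every $z>0$. Hence $V^\circ/\epsilon\to\infty$ in probability. By (11), this contradicts either requirement. Thus $\nu>0$.

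Now order the strata by $p/\nu$. By (12), the variables $g_{t,i}/\epsilon$ converge jointly in law to independent exponentials with rates $\nu_t$. So $V^\circ/\epsilon$ converges in law to $G(p/\nu)$.

Under the expectation requirement, (11) and Fatou's lemma give $R(p/\nu)\le1$. Homogeneity and Theorem 3 then give $\sum_t\nu_t\ge C$. Under the confidence requirement, (11) gives $\mathbb P(G(p/\nu)>1)\le\beta$, and homogeneity gives $\sum_t\nu_t\ge C_\beta$. $\square$

## Proof of Theorem 7

*Proof.* We construct a random instance in which each constraint is rarely observed.

**Step 1: Directions and weights.** Choose an orthonormal basis $(a_{t,i})_{i\le n_t}$ of each $L_t$. Let $\mathcal E_j$ be the set of labels $e=(t,i)$ with $t\in A_j$. Let $U_j$ be the orthogonal complement of $L(S_{j-1})$ in $L(S_j)$, so that $\dim U_j=D_j$. For $e\in\mathcal E_j$, let $\bar a_e$ be the projection of $a_e$ on $U_j$.

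For $S\subseteq A_j$, the projected vectors from $S$ span a space of dimension $r_j(S)=r(S\cup S_{j-1})-r(S_{j-1})$. By (10), $k^*(S)\le r_j(S)$, and equality holds for $S=A_j$. Edmonds (1970) shows that the nonnegative vectors with these two properties form the convex hull of the greedy vectors of $r_j$, taken over all orders.

Each such greedy vector counts, by stratum, the members of a basis of $U_j$ chosen from the $\bar a_e$. Average the indicator vectors of these bases. We obtain numbers $z_e\in[0,1]$ such that, for $t\in A_j$ and every subspace $F\subseteq U_j$,

$$
\sum_iz_{t,i}=\gamma_jp_t,\qquad z(\mathcal E_j)=D_j,\qquad\sum_{e\in\mathcal E_j:\ \bar a_e\in F}z_e\le\dim F. \tag{13}
$$

**Step 2: The instance.** Declare each label $e$ *live* independently with probability $z_e$. Draw independent standard Gaussian vectors $\zeta_j$ in $U_j$, and set $y_j=Q^{2j}\zeta_j$, where $Q$ is large. Let $\eta_t=1/(4M\alpha_t^*)$. The hypothesis on $M$ gives $n_t\eta_t\le1$.

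An observation from stratum $t$ displays each of its labels with probability $\eta_t$, and otherwise displays nothing. A displayed label $e\in\mathcal E_j$ reveals whether it is live. If it is, the observation also reveals $a_e^\top y_j$ and imposes

$$
|a_e^\top x-a_e^\top y_j|\le Q^{2j-1}. \tag{14}
$$

All other observations impose no constraint. Take $X=\mathbb R^n$ and $h(x)=\|x\|^2$.

For $e\in\mathcal E_j$ and $l>j$, we have $a_e^\top y_l=0$. Hence $\sum_ly_l$ satisfies all constraints (14) whenever $\sum_l\|\zeta_l\|\le Q$. The construction is therefore an instance with probability tending to one as $Q\to\infty$. If necessary, extend the procedure arbitrarily to other data, within its budget. Since $V\le1$, it suffices to bound the risk averaged over the whole construction.

A violated live label in $\mathcal E_j$ contributes to the risk the amount

$$
c_j=p_t\eta_t=\frac1{4M}\sqrt{C/\gamma_j}.
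$$

**Step 3: The remaining risk.** Let $O_j\subseteq\mathcal E_j$ be the labels displayed during the run, and let $F_j$ be the span of the $\bar a_e$ over live $e\in O_j$. Condition on the history, including the procedure's randomization. Each label was selected using only the past and independent randomness. Each observation revealed at most one status and one linear functional of some $\zeta_j$. By induction over the observations, the statuses of undisplayed labels and the components of the $\zeta_j$ orthogonal to the $F_j$ retain their independent prior laws.

Consider $e\in\mathcal E_j\setminus O_j$ with $\bar a_e\notin F_j$. It is live with conditional probability $z_e$. Independently of its status, $a_e^\top y_j$ is Gaussian with standard deviation

$$
Q^{2j}\operatorname{dist}(\bar a_e,F_j)\ge\kappa Q^{2j}.
$$

Here $\kappa>0$ does not depend on $Q$, because there are only finitely many possible spans. So $\hat x$ satisfies (14) with conditional probability at most $1/(\kappa Q)$. For $Q>1/\kappa$, (13) gives

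$$
\mathbb EV(\hat x)\ge\Big(1-\frac1{\kappa Q}\Big)\sum_jc_j\big(D_j-\mathbb Ez(O_j)-\mathbb E\dim F_j\big). \tag{15}
$$

Whether a label is ever displayed is independent of its status, since the status has no effect before the first display. The expected number of live labels in $O_j$ is therefore $\mathbb Ez(O_j)$, and so $\mathbb E\dim F_j\le\mathbb Ez(O_j)$.

Let $N_t$ be the number of observations taken from stratum $t$. The label $(t,i)$ is displayed with probability at most $\eta_t\mathbb EN_t$. Using (13),

$$
\sum_jc_j\,\mathbb Ez(O_j)\le\sum_j\gamma_jc_j^2\sum_{t\in A_j}\mathbb EN_t=\frac C{16M^2}\sum_t\mathbb EN_t\le\frac C{16M}.
$$

Also $\sum_jc_jD_j=C/(4M)$. The sum in (15) is thus at least $C/(4M)-2C/(16M)=C/(8M)$. Letting $Q\to\infty$ completes the proof. $\square$

## Proof of Corollary 8

*Proof.* Here $r(S)$ is the sum of $m_\ell$ over $\ell\in\bigcup_{t\in S}\mathcal T_t$. Integrating (1) over $c$ gives the formula for $R$. Inequality (3) with a single part gives $C\le\sum_\ell m_\ell$.

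Next, take

$$
\alpha_t=\frac{p_t}Z\max_{\ell\in\mathcal T_t}\sqrt{m_\ell/\pi_\ell},
$$

where $Z$ makes the proportions sum to one. Bounding the maximum by a sum gives $Z\le\sum_\ell\sqrt{\pi_\ell m_\ell}$. Whenever $\ell\in\mathcal T_t$, we have $p_t/\alpha_t\le Z\sqrt{\pi_\ell/m_\ell}$. Hence

$$
C\le R(p/\alpha)\le Z\sum_\ell\sqrt{\pi_\ell m_\ell}\le\Big(\sum_\ell\sqrt{\pi_\ell m_\ell}\Big)^2.
$$

Finally, let $\mathcal T_t=\{1,\dots,t\}$. For every $\alpha\in\Delta$,

$$
R(p/\alpha)=\sum_\ell m_\ell\max_{t\ge\ell}\frac{p_t}{\alpha_t}\ge\sum_t\frac{m_tp_t}{\alpha_t}\ge\Big(\sum_t\sqrt{p_tm_t}\Big)^2.
$$

If $p_t/m_t$ is nonincreasing, the choice $\alpha_t\propto\sqrt{p_tm_t}$ makes $p_t/\alpha_t$ nonincreasing, and both inequalities become equalities. $\square$
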